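# A Short Convergence Proof for Unregularized Euclidean ALSO on Nonconvex–Concave Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** ALSO combines an Adam step in the minimizing variable with an ascent step in the maximizing one. We give a short, self-contained proof of its $\mathcal O(\varepsilon^{-8})$ stationarity guarantee for smooth nonconvex–concave problems, with the original step sizes. As in the original analysis, the objective is Lipschitz in the primal variable, the dual set is bounded, the noise has bounded variance, the ascent is Euclidean and unregularized, and the Adam denominator is a scalar with $\beta_2^T\ge 1/4$. The proof telescopes two potentials, so it needs no blocks of iterations, no unrolled momentum sums and no independent sample for the denominator. It gives the originally printed bound up to an absolute constant whenever $\beta_1\ge1/2$ or $\varepsilon$ is small. In the remaining range one factor $\beta_1$ must be replaced by a constant, and we show that this correction is necessary.

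## 1 Introduction

Training against worst-case data weights leads to the problem

$$\min_{x\in\mathbb R^m}\Big\{\Phi(x):=\max_{y\in\mathcal Y}f(x,y)\Big\},\tag{1}$$

where $f$ is nonconvex in $x$ and concave in $y$. The main theorem of [1] (Theorem 0.11, restated as Theorem 0.22) says that a Euclidean version of ALSO [2] finds an $\varepsilon$-stationary point of (1) in $\mathcal O(\varepsilon^{-8})$ iterations. Most of its proof is spent on two difficulties.

- **A moving maximizer.** The iterations are cut into blocks. A maximizer is frozen on each block, and the drift away from it is estimated and summed.
- **Random step sizes.** The momentum is unrolled into double sums whose coefficients contain future denominators $b_k$. The proof of [1, Lemma 0.19] then treats these coefficients as independent of $x_t$. This is not justified even with a second gradient sample, because $x_t$ and $b_k$, $k\ge t$, both depend on $b_{t-1}$.

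Our contributions, under the assumptions of Section 3 and the parameters of Theorem 4, are the following.

- **Tracking without blocks.** A Moreau envelope of the gap $\Phi(x)-f(x,y)$, taken in $y$, satisfies a one-step inequality that telescopes (Lemma A.4).
- **Adam without decorrelation.** We multiply the descent inequality by $\beta_2^{t/2}b_t$, which is a supermartingale. The step size then disappears from the inner product containing the noise (Lemma A.3).
- **The theorem with its original step sizes.** The bound holds in mean square, and the two moments of Adam may share one sample. Section 4 compares the result with the printed statement and corrects two slips in it.

## 2 Background

Davis and Drusvyatskiy [3] introduced the Moreau envelope as a potential for stochastic weakly convex minimization. Lin, Jin and Jordan [4] applied it to stochastic gradient descent ascent (SGDA). They reduced stationarity to a bound on the average gap and bounded that gap by the block argument used in [1]. Boţ and Böhm [5] also use frozen maximizers, for alternating updates. We keep this reduction and the standard inequality for one ascent step. Inequality (8) below appears in essence in [5, Lemma 3.3].

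Our rearrangement of the momentum follows Alacaoglu, Malitsky, Mertikopoulos and Cevher [6, Lemma 1]. Momentum and AMSGrad were analyzed for weakly convex minimization in [7, 8]. Dividing by the step size before summing is familiar from AdaGrad [9], where the denominators are monotone. Here a supermartingale property takes the place of monotonicity.

Potentials containing proximal value functions or the gap itself have been used for smoothed descent ascent and under a Polyak–Łojasiewicz condition [10, 11]. We are not aware of an earlier use of the gap envelope of Lemma A.4 to replace the block argument.

## 3 Problem Statement

All norms are Euclidean unless indicated.

**Assumption 1.** The set $\mathcal Y$ is nonempty, compact and convex, with diameter at most $D$. The function $f$ is $\ell$-smooth, $L$-Lipschitz in $x$ and concave in $y$, where $\ell,L>0$. The function $\Phi$ is bounded below.

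In [1], $\mathcal Y$ consists of probability vectors with pairwise KL divergence at most $D^2$. This implies our diameter bound. Indeed, the coordinates of $y-y'$ sum to zero, so Pinsker's inequality gives
$$\|y-y'\|^2\le\tfrac12\|y-y'\|_1^2\le D_{\rm KL}(y\,\|\,y').$$

Let $\mathbb E_t$ denote expectation conditional on all samples drawn before iteration $t$.

**Assumption 2.** Under $\mathbb E_t$, the samples $g_x^t$ and $\tilde g_x^t$ have mean $\nabla_xf(x_t,y_t)$, and $g_y^t$ has mean $\nabla_yf(x_t,y_t)$. Each has mean squared error at most $\sigma^2$. The three samples may depend on one another; in particular, $\tilde g_x^t=g_x^t$ is allowed.

**Definition 3 (Stationarity, cf. [3, 4]).** Let $\Phi_{1/2\ell}(x)=\min_w\{\Phi(w)+\ell\|w-x\|^2\}$. A random point $\hat x$ is $\varepsilon$-stationary if $\mathbb E\|\nabla\Phi_{1/2\ell}(\hat x)\|\le\varepsilon$.

We write
$$h(x,y)=\Phi(x)-f(x,y)\ge0,\qquad \Delta_t=\mathbb E\,h(x_t,y_t),\qquad \Delta_\Phi=\Phi_{1/2\ell}(x_0)-\inf\Phi_{1/2\ell}.$$

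## 4 ALSO without Regularization

> **Algorithm 1**
>
> **Require:** $x_0\in\mathbb R^m$, $y_0\in\mathcal Y$, $\eta_x,\eta_y,b_0>0$, $\beta_1\in[0,1)$, $\beta_2\in(0,1]$, $m_{-1}=0$.
>
> **for** $t=0,\dots,T-1$ **do**
>
> 1. $m_t=\beta_1m_{t-1}+(1-\beta_1)g_x^t$
> 2. $b_t^2=\beta_2b_{t-1}^2+(1-\beta_2)\|\tilde g_x^t\|^2$, if $t\ge1$
> 3. $x_{t+1}=x_t-\eta_xm_t/b_t$
> 4. $y_{t+1}=\Pi_{\mathcal Y}(y_t+\eta_yg_y^t)$
>
> **return** $\hat x$, drawn uniformly from $x_1,\dots,x_T$.

**Discussion.** The theorem of [1] concerns the method without regularization, and its proof uses step 4 as written here. In the parametrization $\beta y_t+(1-\beta)y_{\rm reg}$ of [1], this is $\beta=1$. The printed value $\beta=0$ is a slip: read literally, it makes the theorem false (Example B.1).

The theorem also sets $c_m=1/2$, meaning $b_t\ge b_0/2$. Lemma 0.17 of [1] obtains this from $\beta_2=1-1/K$ over a horizon of at most $K$ steps, where $K\ge2$. We assume only the resulting inequality $\beta_2^T\ge1/4$.

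### 4.1 Convergence of ALSO

Put $q=1-\beta_1$ and $b_0=\sqrt{2(\sigma^2+L^2)}$. With $c_m=1/2$, the constants of [1] reduce to

$$G_1=\frac{4b_0}{q},\qquad G_2=\frac{16\ell b_0(1+7\beta_1)}{q^2},\qquad G_3=\frac{16\ell}{q},\qquad G_4=\sqrt2L.$$

Its step sizes are

$$\eta_x=\min\Big\{\frac{\varepsilon^2}{4G_2},\frac{\varepsilon^4}{128G_3^2G_4D^2\ell},\frac{\varepsilon^6}{128G_3^3G_4D^2\sigma^2}\Big\},\qquad \eta_y=\min\Big\{\frac1{2\ell},\frac{\varepsilon^2}{2G_3\sigma^2}\Big\},\tag{2}$$

where an entry with zero denominator is $+\infty$.

**Theorem 4 (Main).** *Let Assumptions 1 and 2 hold, and let $\varepsilon>0$ and $\beta_1\in[0,1)$. Choose $b_0,\eta_x,\eta_y$ as above, and set*

$$B=\frac{64\ell D^2}{\eta_y\varepsilon^2},\qquad T_*=\frac8{\varepsilon^2}\Big[\frac{G_1\Delta_\Phi}{\eta_x}+8\ell(B+1)\Delta_0\Big].$$

*If $T\ge\max\{1,T_*\}$ and $\beta_2^T\ge1/4$, then Algorithm 1 satisfies $\mathbb E\|\nabla\Phi_{1/2\ell}(\hat x)\|^2\le\varepsilon^2$. In particular, $\hat x$ is $\varepsilon$-stationary. Moreover, with an absolute implied constant,*

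$$T_*=\mathcal O\left(\Big[\frac{\ell(\sigma^2+L^2)\Delta_\Phi}{q^3\varepsilon^4}+\frac{\ell\Delta_0}{\varepsilon^2}\Big]\max\{1,Z\}\right),\qquad Z=\max\Big\{\frac{\ell^2D^2}{\varepsilon^2},\frac{\ell^2D^2\sigma^2}{q\varepsilon^4}\Big\}.\tag{3}$$

Each iteration uses at most three stochastic partial gradients, so the gradient complexity has the same order. The proof is in Appendix A.

**Discussion.** For $\beta_1>0$, the bound printed in [1] is $\mathcal O(P)$, where

$$P=\frac{\ell(\sigma^2+L^2)\Delta_\Phi}{q^3\varepsilon^4}\max\{\beta_1,Z\}+\frac{\ell\Delta_0}{q\varepsilon^2}\max\{1,Z/\beta_1\}.\tag{4}$$

The $\Delta_0$ term of (3) is smaller than that of (4) by a factor of at least $1/q$. The $\Delta_\Phi$ terms agree within a factor of two when $\max\{\beta_1,Z\}\ge1/2$. Hence $T_*=\mathcal O(P)$ with an absolute constant whenever $\beta_1\ge1/2$ or $\varepsilon\le\ell D$. For each fixed $\beta_1\in(0,1)$, it holds for all $\varepsilon$ and $D$, with a constant $\mathcal O(1/\beta_1)$.

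No absolute constant can work when $\beta_1$ and $Z$ both tend to zero (Example B.2). The entry $\beta_1$ in (4) comes from the last line of the proof in [1], where the factor $1+7\beta_1$ of $G_2$ is simplified to $\beta_1$. Restoring that factor gives the $\Delta_\Phi$ term of (3).

For $\beta_1=0$ and $\beta_2=1$, Algorithm 1 is SGDA. The argument therefore also proves the $\mathcal O(\varepsilon^{-8})$ rate of [4] without blocks.

## Appendix A. Proof of the Main Theorem

Throughout, Assumptions 1 and 2 hold, $T\ge1$, $b_0^2=2(\sigma^2+L^2)$ and $\beta_2^T\ge1/4$. Put

$$\rho=\sqrt{\beta_2},\qquad \Psi=\Phi_{1/2\ell}-\inf\Phi_{1/2\ell}\ge0.$$

Thus $1/2\le\rho^t\le1$ for $0\le t\le T$. For the analysis only, define $m_T$ and $b_T$ by running steps 1 and 2 once more.

All expectations below are finite: $\Phi$ and $\Psi$ are $L$-Lipschitz, $\mathcal Y$ is compact, and $x_t,m_t,b_t$ are square integrable. The first lemma collects standard facts, which we prove for completeness.

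**Lemma A.1 (Moreau envelope).** *The function $\Psi$ is differentiable. For all $x,x'\in\mathbb R^m$ and $y\in\mathcal Y$,*

$$\Psi(x')\le\Psi(x)+\langle\nabla\Psi(x),x'-x\rangle+\ell\|x'-x\|^2,\tag{5}$$

$$\|\nabla\Psi(x)-\nabla\Psi(x')\|\le2\ell\|x-x'\|.\tag{6}$$

*If $p$ is the minimizer defining $\Phi_{1/2\ell}(x)$, then for all $w$,*

$$\Phi(w)+\ell\|w-x\|^2\ge\Phi(p)+\ell\|p-x\|^2+\tfrac\ell2\|w-p\|^2.\tag{7}$$

*Finally,*

$$\langle\nabla\Psi(x),\nabla_xf(x,y)\rangle\ge\tfrac12\|\nabla\Psi(x)\|^2-2\ell h(x,y).\tag{8}$$

*Proof.* The function $\Phi+\ell\|\cdot-x\|^2$ is a maximum of $\ell$-strongly convex functions. So $p$ exists, is unique and satisfies (7). Put $u=2\ell(x-p)$, and define $p',u'$ from $x'$ in the same way.

Using $p$ as a candidate in $\Phi_{1/2\ell}(x')$ gives (5) with $u$ in place of $\nabla\Psi(x)$. Adding (7) for $(x,w)=(x,p')$ and $(x',p)$ gives $\|p-p'\|^2\le2\langle p-p',x-x'\rangle$. Equivalently, $\|u-u'\|\le2\ell\|x-x'\|$. These two bounds, with (5) applied in both directions, show that $\nabla\Psi(x)=u$. This proves (5) and (6).

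By smoothness, $f(p,y)\le\Phi(p)$, and (7) with $w=x$,

$$\langle x-p,\nabla_xf(x,y)\rangle\ge f(x,y)-\Phi(p)-\tfrac\ell2\|x-p\|^2\ge\ell\|x-p\|^2-h(x,y).$$

Multiplying by $2\ell$ gives (8). ∎

**Lemma A.2 (Adam estimator).** *For $0\le t\le T$,*

$$\mathbb E\frac{\|m_t\|}{b_t}\le\sqrt2,\qquad\mathbb E\frac{\|m_t\|^2}{b_t}\le b_0.$$

*For $0\le t<T$, we have $\mathbb E_{t+1}[\rho b_{t+1}]\le b_t$.*

*Proof.* Both primal samples have conditional second moment at most $\sigma^2+L^2=b_0^2/2$. Since $m_t$ is a convex combination of $0,g_x^0,\dots,g_x^t$, we get $\mathbb E\|m_t\|^2\le b_0^2/2$. Also $b_t\ge\rho^tb_0\ge b_0/2$. The first two bounds follow.

Since $b_0^2/2\le2b_t^2$,

$$\mathbb E_{t+1}[\rho^2b_{t+1}^2]\le\beta_2\big(\beta_2+2(1-\beta_2)\big)b_t^2=\big(1-(1-\beta_2)^2\big)b_t^2\le b_t^2.$$

Jensen's inequality gives the last claim. ∎

**Lemma A.3 (Descent).** *For every $\eta_x>0$,*

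$$\sum_{t=0}^T\mathbb E\|\nabla\Psi(x_t)\|^2\le\frac{G_1\Delta_\Phi}{\eta_x}+\frac{16\ell b_0\eta_x}{q^2}T+8\ell\sum_{t=0}^T\Delta_t.$$

*Proof.* Write $u_t=\nabla\Psi(x_t)$, $c=\ell b_0\eta_x$ and $\gamma=\rho\beta_1$, so that $q\le1-\gamma\le1$. Define

$$a_t=\rho^t\,\mathbb E\langle u_t,m_t\rangle,\qquad\mu_t=\frac{\rho^t}{\eta_x}\mathbb E[b_t\Psi(x_t)].$$

Apply (5) from $x_t$ to $x_t-\tau\eta_xm_t/b_t$, where $\tau>0$. Multiply by $\rho^tb_t/\eta_x$ and take expectations. By Lemma A.2,

$$\tau a_t\le\mu_t-\frac{\rho^t}{\eta_x}\mathbb E\big[b_t\Psi(x_t-\tau\eta_xm_t/b_t)\big]+\tau^2c.$$

For $t<T$, take $\tau=1$. The value $\Psi(x_{t+1})$ is nonnegative and is known before iteration $t+1$. So Lemma A.2 shows that the subtracted term is at least $\mu_{t+1}$. For $t=T$, take $\tau=1/(1-\gamma)$ and drop the subtracted term. Summing gives

$$\sum_{t=0}^{T-1}a_t+\frac{a_T}{1-\gamma}\le\mu_0+Tc+\frac{c}{(1-\gamma)^2}.\tag{9}$$

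Next, $qg_x^t=m_t-\beta_1m_{t-1}$. For $t\ge1$, (6) and Lemma A.2 give $\mathbb E|\langle u_t-u_{t-1},m_{t-1}\rangle|\le2c$. Hence

$$q\rho^t\,\mathbb E\langle u_t,g_x^t\rangle\le a_t-\gamma a_{t-1}+2c.$$

For $t=0$ the left side equals $a_0$. The sum of $a_0$ and the differences $a_t-\gamma a_{t-1}$, $1\le t\le T$, is $1-\gamma$ times the left side of (9). Therefore

$$q\sum_{t=0}^T\rho^t\,\mathbb E\langle u_t,g_x^t\rangle\le\mu_0+3Tc+\frac cq\le\mu_0+\frac{4Tc}q.$$

By unbiasedness, (8) and $1/2\le\rho^t\le1$, the $t$-th summand is at least $\frac14\mathbb E\|u_t\|^2-2\ell\Delta_t$. Multiply by $4/q$ and use $\mu_0=b_0\Delta_\Phi/\eta_x$. ∎

**Lemma A.4 (Tracking).** *If $\eta_y\le1/(2\ell)$, then for every real $B>0$,*

$$\sum_{t=0}^T\Delta_t\le(B+1)\Delta_0+T\Big[\frac{D^2}{2B\eta_y}+\eta_y\sigma^2+2\sqrt2(B+1)L\eta_x\Big].$$

*Proof.* Define the envelope of the gap by

$$W(x,y)=\min_{v\in\mathcal Y}\Big\{Bh(x,v)+\frac{\|v-y\|^2}{2\eta_y}\Big\}\ge0.$$

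Taking $v=y$ gives $W\le Bh$. Taking $v$ to be a maximizer of $f(x,\cdot)$ gives $W\le D^2/(2\eta_y)$. Since $h$ is $2L$-Lipschitz in $x$, the sum $h+W$ is $2(B+1)L$-Lipschitz in $x$.

Fix $t<T$, and write $y=y_t$, $y^+=y_{t+1}$ and $\xi=g_y^t-\nabla_yf(x_t,y_t)$. Let $v$ be the unique minimizer defining $W(x_t,y)$. It is known before iteration $t$, and

$$h(x_t,v)\le\frac{W(x_t,y)}B\le\frac{D^2}{2B\eta_y}.\tag{10}$$

Concavity with smoothness, the projection inequality, and Young's inequality give, respectively,

$$\begin{aligned}
h(x_t,y^+)-h(x_t,v)&\le\langle g_y^t-\xi,v-y^+\rangle+\tfrac\ell2\|y^+-y\|^2,\\
\langle g_y^t,v-y^+\rangle&\le\frac{\|v-y\|^2-\|v-y^+\|^2-\|y^+-y\|^2}{2\eta_y},\\
\langle\xi,y^+-v\rangle&\le\langle\xi,y-v\rangle+\eta_y\|\xi\|^2+\frac{\|y^+-y\|^2}{4\eta_y}.
\end{aligned}$$

Using $v$ as a candidate in $W(x_t,y^+)$ gives

$$W(x_t,y^+)-W(x_t,y)\le\frac{\|v-y^+\|^2-\|v-y\|^2}{2\eta_y}.$$

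Add these four inequalities. The distances to $v$ cancel, and the coefficient of $\|y^+-y\|^2$ is $\ell/2-1/(4\eta_y)\le0$. Since $\mathbb E_t\langle\xi,y-v\rangle=0$, inequality (10) yields

$$\mathbb E(h+W)(x_t,y_{t+1})\le\mathbb EW(x_t,y_t)+\frac{D^2}{2B\eta_y}+\eta_y\sigma^2.$$

By Lemma A.2, $\mathbb E\|x_{t+1}-x_t\|\le\sqrt2\eta_x$. Replacing $x_t$ by $x_{t+1}$ on the left therefore gives

$$\Delta_{t+1}+\mathbb EW(x_{t+1},y_{t+1})\le\mathbb EW(x_t,y_t)+\frac{D^2}{2B\eta_y}+\eta_y\sigma^2+2\sqrt2(B+1)L\eta_x.$$

Sum over $t<T$, add $\Delta_0$, and use $W\ge0$ and $W(x_0,y_0)\le B\Delta_0$. ∎

**Proof of Theorem 4.** Suppose first that $D>0$. The step sizes (2) satisfy

$$\eta_x=\min\Big\{\frac{\varepsilon^2}{4G_2},\frac{\eta_y\varepsilon^4}{64G_3^2G_4D^2}\Big\}.\tag{11}$$

Substitute Lemma A.4, with $B=64\ell D^2/(\eta_y\varepsilon^2)$, into Lemma A.3. The coefficient of $T$ consists of five terms.

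- The first entry of (11) and $\sqrt2L\le b_0$ give $16\ell b_0\eta_x/q^2\le\varepsilon^2/4$ and $16\sqrt2\,\ell L\eta_x\le\varepsilon^2/4$.
- The choice of $\eta_y$ gives $8\ell\eta_y\sigma^2\le\varepsilon^2/4$.
- The choice of $B$ gives $4\ell D^2/(B\eta_y)=\varepsilon^2/16$.
- The second entry of (11) gives $16\sqrt2\,\ell LB\eta_x\le16\ell^2\varepsilon^2/G_3^2\le\varepsilon^2/16$.

Their sum is at most $7\varepsilon^2/8$. For $T\ge T_*$ we obtain

$$\sum_{t=0}^T\mathbb E\|\nabla\Psi(x_t)\|^2\le\frac{G_1\Delta_\Phi}{\eta_x}+8\ell(B+1)\Delta_0+\frac78T\varepsilon^2\le T\varepsilon^2.$$

If $D=0$, every $\Delta_t$ vanishes, and the same inequality follows from Lemma A.3 alone. Dropping the term $t=0$ and dividing by $T$ gives $\mathbb E\|\nabla\Phi_{1/2\ell}(\hat x)\|^2\le\varepsilon^2$.

Finally, (2) gives $\ell D^2/(\eta_y\varepsilon^2)=\mathcal O(Z)$. Hence $B=\mathcal O(Z)$, and (11) gives

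$$\frac1{\eta_x}=\mathcal O\Big(\frac{\ell b_0}{q^2\varepsilon^2}\max\{1,Z\}\Big).$$

Substituting these bounds into $T_*$ proves (3). ∎

## Appendix B. Necessity of the Two Corrections

Neither example is used in the proof above.

**Example B.1 (The value $\beta=0$).** Let $f(x,y)=xy$ and $\mathcal Y=[-a,a]$, with $y_{\rm reg}=a>0$ and $\sigma=0$. Then $\ell=1$ and $\eta_y=1/2$. With $\beta=0$, the dual update in [1] is $y_{t+1}=\Pi_{\mathcal Y}(a+x_t/2)$. An iteration started at $(-2a,0)$ never moves. But $\Phi(x)=a|x|$ and $|\nabla\Phi_{1/2}(-2a)|=a$, so the output is not $\varepsilon$-stationary for any $\varepsilon<a$.

**Example B.2 (The limit $\beta_1\to0$).** Let $\mathcal Y$ be a single point, $f(x,y)=\sqrt{1+x^2}$, $\sigma=0$ and $\varepsilon=1/2$. Then $\ell=L=1$ and $D=\Delta_0=0$. Start from $x_0=N+2$ with $N\ge1$, so that $\Delta_\Phi\le N+2$.

For $x\ge2$, the proximal point satisfies $p\ge x-1/2\ge3/2$. Hence $\nabla\Phi_{1/2}(x)=\Phi'(p)>1/2$. By (2), every step has length at most $\sqrt2\eta_x\le1/256$. Thus more than $256N$ iterations are needed, whatever the value of $\beta_1$.

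For $\beta_1\le1/2$, however, (4) gives $P=\mathcal O(\beta_1N)$. So the printed bound cannot hold uniformly as $\beta_1\to0$.
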